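# On the Computational Limits of Nonlinear Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for deep nonlinear sufficient dimension reduction (SDR) concern exact minimizers of nonconvex criteria. They indicate that a $d$-dimensional sufficient representation lowers the effective dimension of conditional distribution estimation from $d_x+d_y$ to about $\max(d_x,d+d_y)$, but they do not say whether an efficient algorithm can obtain this gain. For Lipschitz models with $d_x\ge10d$, we construct a polynomial-time estimator with effective dimension
$$\max\Big\{d_x,\ d+d_y,\ \frac{d_x+d_y}{2}+\frac{d\,d_x}{d+d_x}\Big\},$$
and we prove that no low-degree estimator has a better exponent. Minimax-optimal nonlinear SDR is therefore possible in polynomial time outside an explicit band of dimensions. Inside the band there is a polynomial statistical–computational gap in the low-degree sense, although all dimensions are fixed. The estimator yields an asymptotically exhaustive representation of optimal size. We obtain corresponding results for the flow-matching loss with high-dimensional Gaussian responses, and for responses in metric spaces.

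## 1 Introduction

Sufficient dimension reduction (SDR) replaces a covariate vector by a few features that carry everything it says about a response. The features may be linear (Li, 1991) or nonlinear (Lee et al., 2013). This paper asks how accurately the nonlinear problem can be solved by an efficient algorithm.

Let $X\in\mathbb R^{d_x}$ and $Y\in\mathbb R^{d_y}$. The nonlinear SDR model is
$$Y\perp\!\!\!\perp X\mid R_0(X),\tag{1}$$
where $R_0:\mathbb R^{d_x}\to\mathbb R^d$ is unknown. Without (1), a Lipschitz conditional density has minimax rate $n^{-1/(d_x+d_y+2)}$ (Li et al., 2022). We then say that the effective dimension is $d_x+d_y$. Under (1), distant covariate values can share a response distribution, so their observations can be pooled.

Xu, Yu and Huang (2025) quantified this benefit for GenSDR, which learns $R_0$ as a bottleneck in a conditional velocity field. Their Wasserstein bounds involve the dimension $\max(d_x,d+d_y+1)$, with a maximum in place of the sum. They note that the gain is strongest for high-dimensional responses. Their theory, like those of Tang and Li (2024) and Schmidt-Hieber (2020), relies on global minimization over neural networks. Minimax rates for composite functions were studied earlier by Juditsky et al. (2009). Efficient methods have guarantees under additional structure, such as operator conditions in a kernel space (Choi et al., 2026) or special inner maps (Wu and Maggioni, 2026). We know of no result that decides whether the pooling gain itself is computationally attainable.

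The closest computational lower bounds concern graphons (Luo and Gao, 2024), clustering (Even et al., 2025; Carpentier and Verzelen, 2026) and high-dimensional multi-index models (Latourelle-Vigeant and Misiakiewicz, 2026). In graphon and clustering problems the latent labels are independent. In (1) they form a continuous function of $x$, which an algorithm can exploit at every spatial scale. This changes both the threshold and the algorithm that reaches it.

Put $\kappa=d\,d_x/(d+d_x)$ and
$$d_{\rm stat}=\max(d_x,\ d+d_y),\qquad d_{\rm comp}=\max\Big(d_{\rm stat},\ \frac{d_x+d_y}2+\kappa\Big).\tag{2}$$
The first number is the minimax effective dimension of the Lipschitz density model. We show that the second is its computational counterpart. The two differ exactly when
$$|d_x-d-d_y|<d\,\frac{d_x-d}{d_x+d}.\tag{3}$$

**Table 1.** Effective dimensions. The GenSDR entry refers to Wasserstein loss and a log-concave class.

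| Method | Effective dimension | Polynomial time |
|---|---|---|
| No reduction | $d_x+d_y$ | Yes |
| GenSDR (Xu et al., 2025) | $\max(d_x,d+d_y+1)$ | Not known |
| Exhaustive least squares | $d_{\rm stat}$ | No |
| This paper, for $d_x\ge10d$ | $d_{\rm comp}$ | Yes |

The paper makes three contributions. First, we give a polynomial-time estimator that attains $d_{\rm comp}$. It alternates principal component analysis with semidefinite programs that decide which regions of the covariate space to pool. It needs no linearity, completeness, log-concavity or eigengap condition. Second, we prove a matching lower bound for all estimators of degree $n^{o(1)}$. Third, we derive sample-level exhaustiveness, sharp rates for the GenSDR loss with Gaussian responses of growing dimension, and an extension to non-Euclidean responses. Table 1 compares the rates.

Section 2 defines the models and low-degree estimators. Section 3 presents the algorithm. Section 4 treats Gaussian responses, Section 5 general conditional densities, and Section 6 metric-space responses. Section 7 concludes. All proofs are in the Supplementary Material that follows.

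## 2 Preliminaries

### 2.1 Lipschitz models

Fix $L\ge2$ and $d_x\ge d\ge1$. We observe $n$ independent copies of $(X,Y)$. Throughout, $X$ has a density on $[0,1]^{d_x}$ with values in $[1/L,L]$, and $R_0:[0,1]^{d_x}\to[-L,L]^d$ is $L$-Lipschitz.

**Definition 1 (Density model).** The response lies in $[0,1]^{d_y}$, with $d_y$ fixed. Its conditional density is $f(y|x)=g_0(R_0(x),y)$. The function $g_0$ is $L$-Lipschitz, takes values in $[1/L,L]$, and is a density in $y$. The risk is $\mathbb E\iint(\hat f-f)^2\,dy\,dx$.

**Definition 2 (Gaussian model).** Given $X=x$, the response is $N(\theta(x),I_{d_y})$, where $\theta=g_0\circ R_0$. The map $g_0$ is $L$-Lipschitz and $\|g_0\|\le L$. The dimension $d_y\le n$ may grow with $n$. The risk is $\mathbb E\int\|\hat\theta-\theta\|^2dx$.

### 2.2 Low-degree estimators

**Definition 3 (Degree).** In the Gaussian model, a statistic has degree at most $D$ if it is a polynomial of degree at most $D$ in the coordinates of $Y_1,\dots,Y_n$. In the density model, it has degree at most $D$ if it is a sum of square-integrable terms that each involve at most $D$ responses. In both models it may depend arbitrarily on $X_1,\dots,X_n$. An estimator has degree at most $D$ if all its scalar values do.

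Polynomials of logarithmic degree are a standard proxy for efficient, noise-tolerant algorithms (Schramm and Wein, 2022; Wein, 2025). Our lower bounds are unconditional theorems about low-degree estimators. Their extension to all polynomial-time algorithms is conjectural, and some general forms of the low-degree conjecture are false (Buhai et al., 2025).

### 2.3 Notations

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\odot$ for the entrywise product, and ${\rm sym}(S)=(S+S^\top)/2$. Constants $c,C$ depend only on $d_x,d,L$ and, in the density model, on the response space. The relation $s\lesssim t$ means $s\le C(\log n)^Ct$, while $\asymp$ hides only constants. All statements are for sufficiently large $n$. Eigendecompositions and Poisson draws count as polynomial-time operations.

For $1\le V\le n$, define
$$\varepsilon_{\rm stat}(V)=\max\big\{n^{-\frac1{d_x+2}},\ (V/n)^{\frac1{d+2}}\big\},\qquad
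\varepsilon_{\rm comp}(V)=\max\big\{\varepsilon_{\rm stat}(V),\ (\sqrt V/n)^{\frac1{2+d_x/2+\kappa}}\big\}.$$

## 3 Methodology

### 3.1 Multiscale pooling

We encode the response by a feature vector $\Phi=\phi(Y)\in\mathbb R^V$, which will be $Y$ itself or a normalized bin indicator. By (1), $\theta(x)=\mathbb E[\Phi|X=x]$ has the form $g(R_0(x))$. The algorithm estimates $\theta$.

**Scales.** Let $J=\lfloor\log_2(1/\varepsilon_{\rm comp}(V))\rfloor$ and
$$\varepsilon=2^{-J},\quad N=\varepsilon^{-d_x},\quad k=\varepsilon^{-d},\quad j_*=\Big\lfloor\frac{2dJ}{d+d_x}\Big\rfloor,\quad T_j=2^{d(j_*-j)},\quad v=\frac{N(\log n)^3}n.$$
A *level-$j$ cube* is a dyadic subcube of $[0,1]^{d_x}$ with side $2^{-j}$. The $N$ cubes of level $J$ are called *cells*. For a cell $a$, put $\theta_a=\mathbb E[\Phi|X\in a]$.

A matrix indexed by level-$j$ cubes is also viewed as a function of two cells. The pairing $\langle A,G\rangle$ is the average of $A(a,a')G(a,a')$ over all pairs of cells. Let $\mathcal K_j$ be the set of positive semidefinite matrices, indexed by level-$j$ cubes, with entries in $[0,1]$ and row means at most $2^{-dj}$.

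**Copies.** A *copy at noise level $w$* is a family $(U_a)$ of the following kind. In each cell $a$, take a Poisson$(1/w)$ number of unused observations, and let $U_a$ be $w$ times the sum of their feature vectors. If a cell ever runs out of observations, the algorithm returns zero.

**The algorithm.** We maintain an orthogonal projector $P_a$ on $\mathbb R^V$ for each cell, initially zero, and write $Q_a=I-P_a$. We also maintain a *mask* $A_j$, which weights the pairs of cells to be pooled. A *round* sets $A_{-1}\equiv1$ and runs Steps 1 and 2 for $j=0,\dots,j_*$.

1. *Spectral step.* Draw copies $U,U'$ at noise level $v$. For each level-$j$ cube $c$, form
$$\hat S_c=\frac1N\sum_{a'}A_{j-1}(c,a')\,{\rm sym}(U_{a'}U_{a'}'^{\top}).$$
For every $a\subset c$, add the $2k$ leading eigenvectors of $\hat S_c$ to the range of $P_a$. Add all eigenvectors if $V\le2k$.

2. *Pruning step, for $j<j_*$ only.* Put $B^0=A_{j-1}$. For $t=1,\dots,T_j$, draw four new copies $U^1,\dots,U^4$ at noise level $T_jv$ and set
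$$\hat G^t(a,a')=(Q_aU^1_a)^\top U^3_{a'}\cdot(Q_aU^2_a)^\top U^4_{a'}.$$
Let $K^t$ maximize $\langle K\odot B^{t-1},\hat G^t\rangle$ over $K\in\mathcal K_j$ to within $\varepsilon^4/k$. Put $B^t=B^{t-1}\odot(1-K^t)$. At the end, discard $B_j=B^{T_j}$ and keep $A_j=A_{j-1}-B_j$.

Run $\lceil\log n\rceil$ rounds without resetting the projectors. Then finish as follows.

3. *Refinement.* For $j=j_*,\dots,J$, draw copies $U,U'$ at noise level $v$. On each level-$j$ cube, the projectors have a common value $P^-$. Average ${\rm sym}(P^-U_aU_a'^\top P^-)$ over the cells of that cube. Replace $P^-$ by the projector onto the $2^{d(J-j)}$ leading eigenvectors of this average within the range of $P^-$. Leave $P^-$ unchanged if its rank is smaller than that.

4. *Output.* Draw one more copy at noise level $v$, and set $\hat\theta(x)=P_aU_a$ for $x\in a$.

Local principal components on a tree also appear in Allard et al. (2012). The greedy removal in Step 2 is in the spirit of Frieze and Kannan (1999). We analyze its semidefinite program with Grothendieck's inequality, following Guédon and Vershynin (2016).

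### 3.2 Population-level validity

The statistic $\hat G^t$ is unbiased for the nonnegative affinity
$$G(a,a')=(\theta_{a'}^\top Q_a\theta_a)^2.$$
If two cells have nearly the same value of $R_0$, their affinity is large unless $\theta_a$ is already close to the range of $P_a$. The first lemma shows that one element of $\mathcal K_j$ covers many such pairs at once.

**Lemma 1.** *Assume that $g$ is $L$-Lipschitz. Then there are matrices $K_j^*\in\mathcal K_j$ and a partition of the cells into at most $Ck\log n$ classes such that, for a constant $C_1$, any two cells $a\sim a'$ of the same class satisfy*
$$\|\theta_a-\theta_{a'}\|\le C_1\varepsilon,\qquad K^*_j(a,a')\ge1/C_1\quad(0\le j\le j_*).$$

The second lemma shows that pruning makes the mask sparse while discarding little affinity under any such matrix.

**Lemma 2.** *The mask $A_j$ is symmetric, has entries in $[0,1]$, and has row means at most $T_j2^{-dj}$. Let*
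$${\rm err}_t=\varepsilon^4/k+\max_{K\in\mathcal K_j}|\langle K\odot B^{t-1},\hat G^t-G\rangle|.$$
*Then, for every $K\in\mathcal K_j$,*
$$\langle K\odot B_j,G\rangle\le\frac1{T_j}\Big(\langle A_{j-1},G\rangle+2\sum_{t=1}^{T_j}{\rm err}_t\Big).$$

Write $e=N^{-1}\sum_a\|Q_a\theta_a\|^2$ for the part of the signal that the projectors miss. Let $G_j$ be the affinity after the spectral step at level $j$.

**Proposition 1.** *Under the assumption of Lemma 1, at the end of any round,*
$$e\le C\varepsilon^2+C(k\log n)^{1/2}\Big(\sum_{j<j_*}\langle K_j^*\odot B_j,G_j\rangle+\langle A_{j_*-1},G_{j_*}\rangle\Big)^{1/2}.$$

These three statements are deterministic. The algorithm never has to recover the level sets of $R_0$, so no separation or identifiability condition is needed.

### 3.3 Sample-level guarantee

**Theorem 1.** *Assume that $V\le n$ and*

*(i) $g$ is $L$-Lipschitz and $\|g\|\le L$;*

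*(ii) ${\rm Cov}(\Phi|X=x)\preceq LI_V$ for all $x$;*

*(iii) $\mathbb E[\|\Phi\|^q|X=x]^{1/q}\le L\sqrt{qV}$ for all $x$ and $q\ge2$;*

*(iv) $d_x\ge10d$.*

*Then the algorithm runs in time polynomial in $n$, and*
$$\mathbb E\int\|\hat\theta-\theta\|^2dx\lesssim\varepsilon_{\rm comp}(V)^2.$$
*If only $d_x\ge3d$, the same holds with $j_*=0$ and with $\kappa$ replaced by $d$ throughout.*

Here is an informal account of the exponent. Suppose that $R_0$ is known to accuracy $h$. Pooling the cells with similar values of $R_0$, the spectral step needs a sample size of order
$$\sqrt V\varepsilon^{-2-d_x/2}\cdot\varepsilon^{-d}h^{d/2}.$$
Learning from fourth moments which cubes of side $h$ to pool needs a sample size of order
$$\sqrt V\varepsilon^{-2-d_x/2}\cdot\varepsilon^{-d/2}h^{-(d_x-d)/4}.$$
The two costs agree at $h=\varepsilon^{2d/(d+d_x)}$, where both final factors equal $\varepsilon^{-\kappa}$. Our lower bound randomizes $R_0$ at this same scale.

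## 4 An illustrative example

The Gaussian model has strongly log-concave conditional laws, as in Xu et al. (2025). It also allows the results to be stated in their losses.

### 4.1 The flow-matching loss

Let $Y_t=(1-t)\eta+tY$, where $\eta$ is an independent standard Gaussian vector. Put $\sigma_t^2=(1-t)^2+t^2$. The conditional velocity field $\mathbb E[Y-\eta|X=x,Y_t=y]$ equals
$$b_\theta(x,y,t)=\sigma_t^{-2}\{(2t-1)y+(1-t)\theta(x)\}.$$
The excess GenSDR loss of a field $b$ is
$$\mathcal E(b)=\int_0^1\mathbb E\|(b-b_\theta)(X,Y_t,t)\|^2dt.$$

**Proposition 2.** *For every function $\theta'$, $\mathcal E(b_{\theta'})=\frac\pi4\mathbb E\|\theta'(X)-\theta(X)\|^2$. Conversely, for every field $b$, the linear transform $\theta_b(x)=\frac4\pi\int_0^1\mathbb E\,b(x,\sigma_t\eta,t)\,dt$ satisfies $\mathbb E\|\theta_b(X)-\theta(X)\|^2\le C\mathcal E(b)$.*

### 4.2 Statistical and computational rates

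**Theorem 2.** *In the Gaussian model, the following hold.*

*(a) The minimax risk is at least $c\,\varepsilon_{\rm stat}(d_y)^2$ and is $\lesssim\varepsilon_{\rm stat}(d_y)^2$.*

*(b) If $d_x\ge10d$, a polynomial-time estimator has worst-case risk $\lesssim\varepsilon_{\rm comp}(d_y)^2$.*

*(c) If $d_x\ge2d$ and $D\ge1$, every estimator of degree at most $D$ has worst-case risk at least $(D\log n)^{-C}\varepsilon_{\rm comp}(d_y)^2$.*

*The same statements hold for estimators $\hat b$ of the velocity field under the risk $\mathbb E\,\mathcal E(\hat b)$.*

The two rates differ polynomially when $d_y\asymp n^\gamma$ with
$$\frac{d_x-2\kappa}{d_x+2}<\gamma<\frac{d_x+2\kappa-2d}{d_x+2\kappa-d+2}.$$
In this range, no velocity field of degree $n^{o(1)}$ in the data reaches the minimax excess loss. For all other $\gamma\in[0,1]$, the minimax rate is attained in polynomial time, up to logarithms, when $d_x\ge10d$.

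The $W_2$ distance between two laws is at least the distance between their means, with equality for translates. Thus (b) also bounds the squared $W_2$ error of the generator $\hat\theta(x)+\eta$. Part (c) applies to every generator whose conditional mean has low degree.

## 5 Error analysis for general conditional densities

### 5.1 The computational rate

We now drop the Gaussian form and let the whole conditional density depend on $R_0(X)$. The next theorem is our main result.

**Theorem 3.** *In the density model, with $d_{\rm stat}$ and $d_{\rm comp}$ as in (2), the following hold.*

*(a) The minimax risk is at least $c\,n^{-2/(d_{\rm stat}+2)}$ and is $\lesssim n^{-2/(d_{\rm stat}+2)}$.*

*(b) If $d_x\ge10d$, a polynomial-time estimator has worst-case risk*
$$\lesssim n^{-2/(d_{\rm comp}+2)}.$$

*(c) If $d_x\ge2d$ and $D\ge1$, every estimator of degree at most $D$ has worst-case risk at least*
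$$(D\log n)^{-C}\,n^{-2/(d_{\rm comp}+2)}.$$

Part (a) follows from standard arguments and serves as the benchmark. Parts (b) and (c) match up to logarithms when $D$ is polylogarithmic, and they match in the exponent whenever $D=n^{o(1)}$.

For example, let $d_x=50$ and $d=5$. By (3), the estimator is minimax optimal up to logarithms unless $41\le d_y\le49$. At $d_y=45$, the effective dimension is $95$ without reduction, $50$ with unlimited computation, and about $52.05$ for efficient estimation. When $d=1$ and $d_x\ge10$, the gap occurs only at $d_y=d_x-1$. Thus most of the gain from nonlinear SDR is efficiently attainable even inside the band.

The estimator in (b) need not know $d$. One can run it for each $d'\le d_x/10$, clip the outputs to $[0,L]$, and select by least squares on held-out data. Inequality (C.1) below shows that this preserves the rate.

### 5.2 Sample-level exhaustiveness

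A representation $R$ is exhaustive exactly when the conditional mutual information $I(Y;X|R(X))$ is zero. For an estimated representation, we evaluate this quantity on a new pair $(X,Y)$, holding the training sample fixed. It is informative only when the size of the representation is also controlled.

**Corollary 1.** *Assume the density model with $d_x\ge10d$, and let $\varepsilon_n=n^{-1/(d_{\rm comp}+2)}$. Then one can compute in polynomial time a representation $\hat R$ that takes at most $C\varepsilon_n^{-d}$ values and satisfies*
$$\mathbb E\,I(Y;X\mid\hat R(X))\lesssim\varepsilon_n^2.$$
*There is a distribution in the model for which every representation with this many values loses at least $c\,\varepsilon_n^2$.*

The representation uses $d\log_2(1/\varepsilon_n)+O(1)$ bits. This is the cost of recording the true $R_0(X)$ to accuracy $\varepsilon_n$.

## 6 Beyond Euclidean responses

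In the density model the algorithm sees only the bin containing each response. The response space therefore needs no linear structure.

**Corollary 2.** *Let $Y$ take values in a compact metric space with a reference probability measure $\nu$. Assume that*

*(i) balls of radius $r\le1$ have measure $\asymp r^{d_y}$, for a real number $d_y>0$;*

*(ii) maximal $\delta$-separated sets, their Voronoi cells and the measures of these cells are computable in time polynomial in $1/\delta$.*

*Then Theorem 3 and Corollary 1 hold, with densities and integrals taken with respect to $\nu$.*

Condition (i) holds for compact Riemannian manifolds and for convex bodies in the cone of positive definite matrices.

## 7 Conclusion

For Lipschitz nonlinear SDR with $d_x\ge10d$, we have given a polynomial-time estimator and a low-degree lower bound with the same exponent. Condition (3) describes exactly when this exponent falls short of the minimax one.

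Several limits remain. The lower bound covers low-degree estimators, not all efficient algorithms, and our algorithm is not itself a polynomial. For $3d\le d_x<10d$, the upper bound has $d$ where the lower bound has $\kappa$, so the effective dimensions may differ by up to $d^2/(d+d_x)$. The representation in Corollary 1 is discrete, and we do not construct a Lipschitz map into $\mathbb R^d$. Finally, the algorithm is designed to establish a rate, and we have not tested it numerically.

# Supplementary Material

Throughout, $p=d_x$.

## A Proofs for Section 3

### A.1 The deterministic statements

**Proof of Lemma 1.** Call the $2^{dj}$ congruent dyadic subcubes of $[-L,L]^d$ the level-$j$ *windows*. Let $z_a$ be the value of $R_0$ at the centre of cell $a$, so that $\|\theta_a-g(z_a)\|\le C\varepsilon$. Order the cells so that every dyadic cube is an interval.

For each level-$j$ window, list in order the level-$j$ cubes that contain a cell with $z_a$ in that window. Since $R_0$ is Lipschitz, each cube appears in at most $C_1$ lists. Cut each list into consecutive groups of $2^{(p-d)j}$ cubes, the last possibly smaller. This makes at most $C_12^{dj}$ cuts at level $j$. Set
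$$K_j^*=C_1^{-1}\sum_{\text{groups }\mathcal G}1_{\mathcal G}1_{\mathcal G}^\top.$$
This matrix is positive semidefinite, has entries in $[0,1]$, and has row sums at most $2^{(p-d)j}$. Hence $K_j^*\in\mathcal K_j$.

Now sort the cells into $k$ ordered lists according to the level-$J$ window containing $z_a$. Divide each list at every cut made for an ancestor window of level $j\le j_*$. The resulting pieces are the classes. A cut at level $j$ affects $k2^{-dj}$ of these lists, so there are at most $k+C_1k(j_*+1)$ classes. Two cells of one class share a level-$J$ window and belong to a common group at each level. Both inequalities follow, after enlarging $C_1$. ∎

**Proof of Lemma 2.** We have $0\le B^t\le B^{t-1}\le1$ and
$$A_j=\sum_tK^t\odot B^{t-1}\le\sum_tK^t,$$
which proves the first assertion. Since $G\ge0$, near-optimality of $K^t$ gives
$$\langle K\odot B_j,G\rangle\le\langle K\odot B^{t-1},G\rangle\le\langle K^t\odot B^{t-1},G\rangle+2\,{\rm err}_t=\langle B^{t-1}-B^t,G\rangle+2\,{\rm err}_t.$$
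Average over $t$. ∎

**Proof of Proposition 1.** Let $y_a=(\|Q_a\theta_a\|-C_1\varepsilon)_+^2$, evaluated at the end of the round. If $a\sim a'$, then any orthogonal projector $Q$ satisfies
$$\theta_{a'}^\top Q\theta_a\ge\|Q\theta_a\|(\|Q\theta_a\|-C_1\varepsilon).$$
The norms $\|Q_a\theta_a\|$ only decrease during a round. Hence $G_j(a,a')\ge y_a^2$ for all $j$ whenever $a\sim a'$.

We also have $1=\sum_{j<j_*}B_j+A_{j_*-1}$. By Lemma 1,
$$\frac1{N^2}\sum_{a\sim a'}y_a^2\le C_1\sum_{j<j_*}\langle K_j^*\odot B_j,G_j\rangle+\langle A_{j_*-1},G_{j_*}\rangle.$$
Let $s_a$ be the size of the class of $a$. The left side equals $N^{-2}\sum_as_ay_a^2$, and $\sum_as_a^{-1}\le Ck\log n$. By the Cauchy–Schwarz inequality, the left side is at least $(N^{-1}\sum_ay_a)^2/(Ck\log n)$. Finally, $\|Q_a\theta_a\|^2\le2y_a+2C_1^2\varepsilon^2$. ∎

### A.2 Copies and scales

Given the cell counts, the features within each cell are independent and identically distributed. Extend them to infinite sequences. The total demand on one cell is Poisson with mean $O((\log n)^2/v)=o(n/N)$. Its supply is binomial with mean at least $n/(LN)$, and $n/N\ge n^{2/(p+2)}$. Thus some cell runs out with probability at most $2Ne^{-cn/N}$, which adds a negligible amount to the risk. We may therefore analyze the algorithm on the infinite sequences.

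All copies are then independent, across cells and across draws. At noise level $w$, the error $\xi_a=U_a-\theta_a$ is centred and satisfies
$${\rm Cov}(\xi_a)=w\,\mathbb E[\Phi\Phi^\top|X\in a]\preceq CwI.$$
For $w=v\le1$, condition on the Poisson count and apply the Marcinkiewicz–Zygmund inequality with (iii). This gives $(\mathbb E\|\xi_a\|^q)^{1/q}\le Cq^2\sqrt{vV}$. Taking $q\asymp\log n$,
$$\mathbb E\max_a\|\xi_a\|^4\lesssim v^2V^2.\tag{A.1}$$

Put $W=2^{dj_*}$. Since $\varepsilon\ge\varepsilon_{\rm comp}(V)$,
$$v\lesssim\varepsilon^2,\qquad\frac{vV}N\lesssim\frac{\varepsilon^2}k,\qquad v\sqrt{\frac VN}\lesssim\varepsilon^{2+\kappa},\qquad\varepsilon^\kappa\asymp\frac{\sqrt W}k.\tag{A.2}$$
These relations also hold in the variant with $j_*=0$ and $\kappa$ replaced by $d$. By Lemma 2, the row means of $A_{j-1}$ are at most
$$\rho_j=4^dT_j^2/W.\tag{A.3}$$

### A.3 The spectral step

We use Theorem I of Tropp (2016). For independent centred $V\times V$ matrices $H_a$,
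$$\mathbb E\Big\|\sum_aH_a\Big\|^2\le C\log(2V)\max\Big\{\Big\|\sum_a\mathbb EH_aH_a^\top\Big\|,\Big\|\sum_a\mathbb EH_a^\top H_a\Big\|\Big\}+C\log^2(2V)\,\mathbb E\max_a\|H_a\|^2.$$

**Lemma A.1.** *Let $e_{\rm old}$ be the value of $e$ at the start of the round. Then*
$$\mathbb E\langle A_{j-1},G_j\rangle\lesssim T_j\frac{\varepsilon^2}k\,\mathbb Ee_{\rm old}.$$

**Proof.** If $V\le2k$, then $G_j=0$. Otherwise, condition on everything before the step and fix a level-$j$ cube $c$. Put $\alpha_a=A_{j-1}(c,a)$ and
$$S=S_c=\frac1N\sum_a\alpha_a\theta_a\theta_a^\top.$$
For $\alpha_a>0$, write $\theta_a=S^{1/2}\zeta_a$ with $\zeta_a$ in the range of $S$. Then $N^{-1}\sum_a\alpha_a\zeta_a\zeta_a^\top\preceq I$. Define
$$\Gamma=\frac1N\sum_a\alpha_a\zeta_a(\xi_a+\xi_a')^\top,\qquad Z=\frac1N\sum_a\alpha_a\xi_a\xi_a'^\top.$$
For every vector $u$,
$$|u^\top(\hat S_c-S-Z)u|=|(S^{1/2}u)^\top\Gamma u|\le\tfrac12u^\top Su+\tfrac12\|\Gamma u\|^2.\tag{A.4}$$
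Hence $\frac12S-\Delta I\preceq\hat S_c\preceq\frac32S+\Delta I$, where $\Delta=\frac12\|\Gamma\|^2+\|Z\|$.

The matrix variance of $\Gamma$ is at most $CvV/N$, and its summands have norm at most $\|\xi_a+\xi_a'\|/\sqrt N$. The matrix variance of $Z$ is at most $C\rho_jv^2V/N$, and its summands have norm at most $\|\xi_a\|\|\xi'_a\|/N$. Tropp's inequality and (A.1)–(A.3) give
$$\mathbb E\Delta\lesssim v\sqrt{\rho_jV/N}+vV/N\lesssim T_j\varepsilon^2/k.$$

Every $\theta_a$ is within $C\varepsilon$ of the span of $k$ fixed vectors, one for each level-$J$ window. The eigenvalues of $S$ beyond the $k$th therefore sum to at most $C\varepsilon^2$. So $\lambda_{2k+1}(S)\le C\varepsilon^2/k$. A unit vector $u$ orthogonal to the $2k$ leading eigenvectors of $\hat S_c$ then satisfies
$$u^\top Su\le2\lambda_{2k+1}(\hat S_c)+2\Delta\le C\varepsilon^2/k+4\Delta.$$

For $a\subset c$, the updated vector $Q_a\theta_a$ is orthogonal to those eigenvectors. Its norm is at most its norm at the start of the round, which is fixed by our conditioning. The lemma follows from
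$$\langle A_{j-1},G_j\rangle=\frac1N\sum_c\sum_{a\subset c}(Q_a\theta_a)^\top S_c(Q_a\theta_a).\qquad∎$$

### A.4 The pruning step

**Lemma A.2.** *If $p\ge10d$, then $\mathbb E\,{\rm err}_t\lesssim\varepsilon^4/k$.*

**Proof.** Condition on the past. Write $T=T_j$, $w=Tv$, $M=2^{pj}$, $m=N/M$ and $B=B^{t-1}$. The row and column sums of the $M\times M$ matrix $B$ are at most $\rho_jM$. Since $p\ge10d$,
$$T^rM\le2^{pj_*}\le\varepsilon^{-2\kappa}\qquad(0\le r\le10).\tag{A.5}$$

The average of $\hat G^t$ over $c\times c'$ is the Frobenius inner product of
$$\frac1m\sum_{a\subset c}Q_aU^1_a(Q_aU^2_a)^\top=\Sigma_c+\Lambda_c+Z_c
\quad\text{and}\quad
\frac1m\sum_{a\subset c'}U^3_a(U^4_a)^\top=\Sigma'_{c'}+\Lambda'_{c'}+Z'_{c'}.$$
In each sum, the three terms have degree $0$, $1$ and $2$ in the noise. The primed and unprimed families are independent. Regard the terms as vectors in $\mathbb R^{V^2}$ and put $\beta=Cw^2/m$. In both families, $\Lambda_c$ and $Z_c$ are centred, $\|\Sigma_c\|_F\le C$, and
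$${\rm Cov}(\Lambda_c)\preceq\frac{Cw}mI,\quad\mathbb E\|\Lambda_c\|_F^2\le\frac{CwV}m,\quad{\rm Cov}(Z_c)\preceq\beta I,\quad\mathbb E\|Z_c\|_F^2\le\beta V^2.$$
The inner product of $\Sigma_c$ and $\Sigma'_{c'}$ is the average of $G$ over $c\times c'$. Eight error terms remain.

*The seven mixed terms.* By (A.2) and (A.5), the four error terms that contain a $\Sigma$ have second moment at most
$$C(w+w^2)/m\lesssim T^2M\varepsilon^2/N\le\varepsilon^{2+p-2\kappa}.$$
The other three terms that contain a $\Lambda$ have second moment at most
$$CwV(w+w^2)/m^2\lesssim T^3M^2\varepsilon^{4+2\kappa}/N\le\varepsilon^{4+p-2\kappa}.$$
Both bounds are at most $(\varepsilon^4/k)^2$, because $p\ge10d\ge6+2d+2\kappa$. Since $0\le K\odot B\le1$, each of these terms contributes to ${\rm err}_t$ at most its average absolute value.

*The pure noise term.* Put $E(c,c')=B(c,c')\langle Z_c,Z'_{c'}\rangle_F$. Every $K\in\mathcal K_j$ is a Gram matrix of vectors of norm at most one. Grothendieck's inequality therefore gives
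$$\Big|\sum_{c,c'}K(c,c')E(c,c')\Big|\le2\max_{\sigma\in\{\pm1\}^M}\sum_{c'}\Big|\sum_c\sigma_cE(c,c')\Big|.$$
Given $(Z_c)$, the columns of $E$ are independent. Let $\mathbb E'$ denote the conditional expectation, and let $\sigma'_{c'}$ be independent random signs. By symmetrization and contraction (Ledoux and Talagrand, 1991), the conditional expectation of the maximum is at most
$$\max_\sigma\sum_{c'}\mathbb E'\Big|\sum_c\sigma_cE(c,c')\Big|+4\sum_c\mathbb E'\Big|\sum_{c'}\sigma'_{c'}E(c,c')\Big|.$$
The second term has expectation at most $4M\beta V\sqrt{\rho_jM}$. The first is at most
$$\sum_{c'}\Big(\beta\sum_{c,c''}B(c,c')B(c'',c')\,|\langle Z_c,Z_{c''}\rangle_F|\Big)^{1/2}.$$
For $c\ne c''$, independence gives $\mathbb E|\langle Z_c,Z_{c''}\rangle_F|\le\beta V$. So the first term has expectation at most $M\beta(\rho_jMV^2+M^2V)^{1/2}$.

After division by $M^2$, the pure noise term contributes at most $C\beta V\sqrt{\rho_j/M}+C\beta\sqrt V$. Here
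$$\beta^2V\lesssim T^4M^2\varepsilon^{4+2\kappa}/N\le(\varepsilon^4/k)^2$$
as before. Finally, (A.2), (A.3) and (A.5) give
$$\beta V\sqrt{\frac{\rho_j}M}\asymp\frac{v^2V}N\sqrt{\frac{T^6M}W}\lesssim\frac{\varepsilon^{4+\kappa}}{\sqrt W}\asymp\frac{\varepsilon^4}k.\qquad∎$$

### A.5 Proof of Theorem 1

*The rounds.* Insert Lemmas A.1 and A.2 into Lemma 2 and Proposition 1, noting that $T_{j_*}=1$. By Jensen's inequality, there is a number $1\le C_n\lesssim1$ such that every round satisfies
$$\mathbb Ee_{\rm new}\le C_n\big(\varepsilon^2+\varepsilon\sqrt{\mathbb Ee_{\rm old}}\big).$$
Thus a round replaces $\max\{1,\mathbb Ee/(4C_n^2\varepsilon^2)\}$ by at most its square root. This quantity starts below $Cn$, so $\mathbb Ee\lesssim\varepsilon^2$ after the last round. At that time, $P_a$ is constant on level-$j_*$ cubes and has rank $\lesssim k$. If $j_*=0$, there is no pruning and Lemma A.2 is not needed.

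*The refinement.* Fix a level-$j$ cube. It has $m=2^{p(J-j)}$ cells. Put $r=2^{d(J-j)}$ and suppose that $P^-$ has rank $r^->r$. Work within the range of $P^-$. Define $S,\hat S,\Gamma,Z$ as in Lemma A.1, using the projected vectors and the uniform average over these $m$ cells.

The image of the cube under $R_0$ is covered by $r$ sets of diameter $C\varepsilon$. Hence some projector $Q^*$ of corank $r$ satisfies ${\rm tr}(Q^*S)\le C\varepsilon^2$. Let $Q$ be the projector onto the directions that Step 3 discards. Then ${\rm tr}(Q\hat S)\le{\rm tr}(Q^*\hat S)$ and $\|Q-Q^*\|_F\le\sqrt{2r}$. Summing (A.4) over orthonormal bases of the ranges of $Q$ and $Q^*$ gives
$$\tfrac12{\rm tr}(QS)\le\tfrac32{\rm tr}(Q^*S)+\|\Gamma\|_F^2+\sqrt{2r}\,\|Z\|_F.$$
Direct calculation gives $\mathbb E\|\Gamma\|_F^2\le Cv(r^-)^2/m$ and $\mathbb E\|Z\|_F^2\le Cv^2(r^-)^2/m$. Therefore
$$\mathbb E\,{\rm tr}(QS)\le C\varepsilon^2+Cv\big\{(r^-)^2/m+r^-\sqrt{r/m}\big\}.$$
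For $j>j_*$, we have $r^-\le2^dr$ and $m\ge r^3$. For $j=j_*$, we have $r<r^-\lesssim k$ and $m\ge k^3$, in both versions of the theorem. In all cases the right side is $\lesssim\varepsilon^2$.

The refinement projectors are nested, so these losses add over the $O(\log n)$ levels. The final projector has rank at most one, so Step 4 adds variance $Cv\lesssim\varepsilon^2$. Also $\|\theta(x)-\theta_a\|\le C\varepsilon$ for $x\in a$. This proves the risk bound.

*Running time.* The numbers $N$, $V$ and $T_j$ are at most $n$. Each $\mathcal K_j$ is bounded and contains an explicit ball of inverse-polynomial radius, around a small multiple of $I+11^\top$. The ellipsoid method therefore solves each semidefinite program to the required accuracy in polynomial time. ∎

## B The low-degree lower bound

Let $X$ be uniform on $[0,1]^p$. We treat two observation schemes for a function $\theta:[0,1]^p\to\mathbb R^V$. In the first, $Y\sim N(\theta(X),I_V)$. In the second, $Y$ has conditional density
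$$f(y|x)=1+\sum_{j=1}^V\theta_j(x)\omega_j(y)\ge\tfrac12,\tag{B.1}$$
where the $\omega_j$ are orthonormal and have integral zero. In this section, $j$ indexes coordinates and $\varepsilon$ is a free parameter.

**Proposition B.1.** *There is a constant $C_2$ with the following property. Assume that $p\ge2d$, $1\le V,D\le n$, $n^{-1/(p+2)}\le\varepsilon\le1/8$, and*
$$\gamma:=n\varepsilon^{2+p/2+\kappa}/\sqrt V\le(D\log n)^{-C_2}.$$
*Then, under the prior defined below, every estimator of degree at most $D$ satisfies*
$$\mathbb E\int\|\hat\theta-\theta\|^2dx\ge c\,\varepsilon^2/(D\log n)^4.$$

### B.1 The prior

The representation is a coordinate projection with two random perturbations. A coarse one hides which distant points share a value. A fine one makes local averages of the responses uninformative.

Put $h=\varepsilon^{2d/(p+d)}\ge\varepsilon$ and $\ell=\lceil C_3D\log n\rceil$, where $C_3$ is a large constant. The inequalities $\gamma\le1\le n\varepsilon^{p+2}$ give $V\ge\varepsilon^{-(p-2\kappa)}$. Together with $p\ge2d$, this yields
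$$h^p=\varepsilon^{2\kappa},\qquad\varepsilon^d(\varepsilon/h)^d=h^p,\qquad h^d/V\le h^p.\tag{B.2}$$

**The representation.** Write $x=(u,w)\in\mathbb R^d\times\mathbb R^{p-d}$ and $\chi(x)=\prod_i(1-|x_i|)_+$. For $m\in\mathbb Z^p$, let $\Theta_m$ be uniform on $[0,c_0]^d$, and let $\Xi_m$ be the average of $\ell$ uniform variables on $[0,c_0]$. All these variables are independent. Define
$$R(x)=u+h\sum_m\chi(x/h-m)\Theta_m+\varepsilon e_1\sum_m\chi(x/\varepsilon-m)\Xi_m,$$
where $e_1$ is the first coordinate vector. Choose $c_0$ so small that $R(x)-u$ is $\frac12$-Lipschitz and has supremum norm at most $h/4$.

For each $w$, the map $u\mapsto R(u,w)$ is then bi-Lipschitz with constants $\frac12$ and $\frac32$. By the contraction mapping theorem, it sends $[0,1]^d$ onto a set containing $[\frac14,\frac34]^d$. At every $x$, each of the two sums has a weight of at least $2^{-p}$. In particular, $R(x)$ has a density bounded by $Ch^{-d}$.

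**The link.** Put $\delta=2^{-p-1}c_0/\ell$, and let $\nabla$ be the finite difference $\nabla F(z)=F(z)-F(z-\delta e_1)$. Let $\psi_0$ be the product of tent functions of height one supported on $[0,\delta]\times[0,1]^{d-1}$. Set $\psi=2^{-\ell}\nabla^\ell\psi_0$.

This is a combination of $\ell+1$ translates of $\psi_0$ with disjoint interiors, and the absolute values of its coefficients sum to one. Hence $\psi$ vanishes outside $(0,1)^d$, is $C\ell$-Lipschitz, and satisfies $|\psi|\le1$ and $\int\psi^2\ge c/\ell^2$.

Take independent uniform vectors $\mu_m\in\{\pm1\}^V$ for $m\in\mathbb Z^d$ and a small constant $c_1$. Set
$$g(z)=\tau\sum_m\mu_m\psi(z/\varepsilon-m),\qquad\tau=\frac{c_1\varepsilon}{\ell\sqrt V},\qquad\theta=g\circ R.$$
Each $g_j$ is bounded by $\tau$ and is $Cc_1V^{-1/2}$-Lipschitz. A change of variables in $u$ gives
$$\int\theta_j(x)^2dx\ge c\,\tau^2/\ell^2.\tag{B.3}$$

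**Cancellation.** Fix $x$ and choose $m$ with $\chi(x/\varepsilon-m)\ge2^{-p}$. Averaging over $\Xi_m$ alone gives
$$|\mathbb E_{\Xi_m}\theta_j(x)|\le2^{-\ell}\tau.\tag{B.4}$$
To see this, write $g_j(\varepsilon z)=\tau2^{-\ell}\nabla^\ell F(z)$ with $|F|\le1$. The variable $\Xi_m$ shifts $z_1$ by a sum of $\ell$ independent uniform variables, each on an interval of length at least $2\delta$. One application of $\nabla$ followed by averaging over one such variable does not increase the supremum norm. These operations commute, and (B.4) follows.

### B.2 A cumulant inequality

The next lemma is the bound of Schramm and Wein (2022), in a form that covers both observation schemes. Fix the design. Let $\vartheta=(\theta_j(X_i))_{i,j}$ and $H=\theta_{j_0}(x_0)$. For a multi-index $\alpha$, let ${\rm cum}_\alpha$ be the joint cumulant, under the prior, of $H$ and the entries of $\vartheta$ listed by $\alpha$.

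**Lemma B.2.** *Every statistic $F$ of degree at most $D$ satisfies*
$$\mathbb E(F-H)^2\ge\mathbb EH^2-\mathcal S,\qquad\mathcal S=\sum_{|\alpha|\le D}2^{|\alpha|}\,{\rm cum}_\alpha^2/\alpha!.$$

**Proof.** The conditional mean $P(\vartheta)=\mathbb E[F|\theta]$ is a polynomial of degree at most $D$. We claim that
$$\mathbb E[F^2|\theta]\ge\sum_\alpha2^{-|\alpha|}(\partial^\alpha P(\vartheta))^2/\alpha!.$$
In the Gaussian scheme, this follows from the Hermite expansion of $F$ around $\vartheta$.

Under (B.1), the score vectors $s_i=(\omega_j(Y_i)/f(Y_i|X_i))_j$ are conditionally independent and centred, with covariance at most $2I$. The derivative $\partial^\alpha P$ is zero if $\alpha$ uses an observation twice. Otherwise it equals $\mathbb E[F\prod_{(i,j)\in\alpha}s_{ij}|\theta]$. After scaling by $2^{-|\alpha|/2}$, these products of scores have Gram matrix at most $I$. The claim is then Bessel's inequality.

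Near $t=0$, the definition of cumulants gives
$$\mathbb E[He^{t^\top\vartheta}]=\mathbb E[e^{t^\top\vartheta}]\sum_\alpha{\rm cum}_\alpha t^\alpha/\alpha!.$$
Comparing coefficients shows that $\mathbb E[HP(\vartheta)]=\sum_\alpha{\rm cum}_\alpha\mathbb E[\partial^\alpha P(\vartheta)]/\alpha!$. The Cauchy–Schwarz and Jensen inequalities now yield $(\mathbb EHF)^2\le\mathcal S\,\mathbb EF^2$, which proves the lemma. ∎

### B.3 Proof of Proposition B.1

With probability at least $1/2$, each cube of the $\varepsilon$-grid contains at most $2n\varepsilon^p$ design points. Fix such a design. For $r\ge\varepsilon$, the number of design points is at most

- $Cnr^p$ in any cube of side $r$;
- $Cnr^d$ in any slab $\{\|u-u_0\|_\infty\le r\}$;
- $Cn\varepsilon^d$ in any set $\{\|R(x)-z\|_\infty\le\varepsilon\}$, for every realization of $R$.

For the last bound, note that the grid cubes meeting the set lie in $\{x\in[0,2]^p:\|R(x)-z\|\le C\varepsilon\}$. This set has volume at most $C\varepsilon^d$, because $R$ is bi-Lipschitz in $u$.

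By (B.3) and Lemma B.2, it suffices to prove that $\mathcal S=o(\tau^2/\ell^2)$ uniformly in $(x_0,j_0)$. Summing over $j_0$ and integrating over $x_0$ then gives risk at least $cV\tau^2/\ell^2\asymp\varepsilon^2/\ell^4$.

We bound $\mathcal S$ by summing $2^t\,{\rm cum}^2$ over $t\le D$ and all ordered tuples $(x_i,j_i)_{i=1}^t$ of design points and coordinates. Here
$${\rm cum}=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{I\in\mathcal P}\mathbb E\prod_{i\in I}\theta_{j_i}(x_i),\tag{B.5}$$
and $\mathcal P$ ranges over the partitions of $\{0,\dots,t\}$. The symmetry $\mu\mapsto-\mu$ makes this zero unless $t+1=2q$ is even. Call two distinct indices $i,i'$

- *adjacent* if $\|x_i-x_{i'}\|_\infty<2\varepsilon$;
- *near* if $\|x_i-x_{i'}\|_\infty<2h$;
- *aligned* if $j_i=j_{i'}$ and $\|u_i-u_{i'}\|_\infty\le3h$.

**Isolated indices.** Suppose that some index is adjacent to no other. The variable $\Xi_m$ in (B.4) then affects only that entry, so $|{\rm cum}|\le(2q)^{2q}2^{-\ell}\tau^{2q}$. There are at most $(nV)^t$ tuples. Their total contribution is at most $n^{CD}4^{-\ell}\tau^2$, which is $o(\tau^2/\ell^2)$ for large $C_3$.

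We may therefore assume that every component of the adjacency graph has at least two indices. It then has at most $q$ components.

**Connectivity.** Two entries that are neither near nor aligned depend on disjoint sets of prior variables. A joint cumulant vanishes when its arguments split into two independent groups. So we may assume that the graph of near or aligned pairs is connected.

**Matchings.** Given $R$, a product of entries has mean zero unless each sign $\mu_{m,j}$ occurs an even number of times. Thus (B.5) gives
$$|{\rm cum}|\le(2q)!\,\tau^{2q}\sum_{\mathcal P,\mathcal M}\pi_{\mathcal P,\mathcal M}.\tag{B.6}$$
Here $\mathcal M$ ranges over perfect matchings of $\{0,\dots,t\}$ whose pairs lie within blocks of $\mathcal P$. The number $\pi_{\mathcal P,\mathcal M}$ is zero unless matched indices have equal coordinates $j_i$. In that case it is the probability that
$$\|R^I(x_i)-R^I(x_{i'})\|_\infty\le\varepsilon\quad\text{for every }I\in\mathcal P\text{ and every matched pair }\{i,i'\}\subset I,\tag{B.7}$$
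where the $R^I$ are independent copies of $R$.

**Exploration.** Fix $\mathcal P$ and $\mathcal M$. Starting from index $0$, visit the indices one at a time. At each step, use the first applicable rule below, breaking ties by index:

1. take an index adjacent to a visited one;
2. take an index near a visited one;
3. take an index matched to a visited one;
4. take an index aligned with a visited one.

By connectivity, all indices are reached. Record the order, the rule used at each step, and the visited index to which it refers. There are at most $(2q)^{Cq}$ choices of $\mathcal P$, $\mathcal M$ and this record. Fix one choice, and let $n_r$ be the number of uses of rule $r$. Each use of rule 2, 3 or 4 enters a new adjacency component. Hence
$$n_1+n_2+n_3+n_4=2q-1,\qquad n_2+n_3+n_4\le q-1.$$

We make three estimates for tuples with this record.

First, at a use of rule 3, the new point is not near any visited point. Its value under $R^I$ is therefore independent of all values at visited points, and has density at most $Ch^{-d}$. Successive conditioning gives
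$$\pi_{\mathcal P,\mathcal M}\le\{C(\varepsilon/h)^d\}^{n_3}.$$

Second, fix the functions $R^I$ and count the positions that satisfy (B.7). Rules 1, 2, 3 and 4 leave at most $Cn\varepsilon^p$, $Cnh^p$, $Cn\varepsilon^d$ and $Cnh^d$ choices for the new point, respectively.

Third, each of the $q$ matched pairs carries one coordinate, and the pair containing $0$ carries $j_0$. At a use of rule 4, the partner of the new index is unvisited, since rule 3 did not apply. So a new pair is entered, and its coordinate is determined by an earlier pair. There are thus at most $V^{q-1-n_4}$ choices of coordinates.

Bound one factor of $\pi_{\mathcal P,\mathcal M}^2$ by the first estimate, and sum the other factor using the second and third. By (B.2) and $h\ge\varepsilon$,
$$\begin{aligned}
\sum\pi_{\mathcal P,\mathcal M}^2
&\le C^qV^{q-1}(n\varepsilon^p)^{n_1}(nh^p)^{n_2}\{n\varepsilon^d(\varepsilon/h)^d\}^{n_3}(nh^d/V)^{n_4}\\
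&\le C^qV^{q-1}(n\varepsilon^p)^q(nh^p)^{q-1}.
\end{aligned}$$

**Summation.** Apply the Cauchy–Schwarz inequality to (B.6). The remaining tuples of length $t=2q-1$ contribute at most
$$(2q)^{Cq}\,\tau^2\,(\tau^2n\varepsilon^p)\,(\tau^4Vn^2\varepsilon^ph^p)^{q-1}.$$
Since $\tau^2\le\varepsilon^2/V$ and $\kappa\le p/2$, we have $\tau^2n\varepsilon^p\le\gamma$ and $\tau^4Vn^2\varepsilon^ph^p\le\gamma^2$. Their total contribution is therefore at most
$$\tau^2\sum_{q\ge1}(2D)^{Cq}\gamma^{2q-1}.$$
This is $o(\tau^2/\ell^2)$ for large $C_2$. ∎

## C Proofs for Sections 4–6

### C.1 Proof of Proposition 2

The first identity follows from $\int_0^1(1-t)^2\sigma_t^{-4}dt=\pi/4$. Also $\int_0^1(1-t)\sigma_t^{-2}dt=\pi/4$, so $\theta_{b_\theta}=\theta$.

The likelihood ratio of $N(0,\sigma_t^2I)$ to $N(t\theta(x),\sigma_t^2I)$ has second moment $\exp(t^2\|\theta(x)\|^2/\sigma_t^2)\le e^{L^2}$. By the Cauchy–Schwarz inequality,
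$$\|\mathbb E(b-b_\theta)(x,\sigma_t\eta,t)\|^2\le e^{L^2}\,\mathbb E\big[\|(b-b_\theta)(x,Y_t,t)\|^2\,\big|\,X=x\big].$$
Integrate over $t$ and $x$. ∎

### C.2 Response features

We prove Theorem 3 and Corollary 1 in the generality of Corollary 2, which includes the cube with its regular grids. For small $\delta$, a maximal $\delta$-separated set has $\asymp\delta^{-d_y}$ points. It gives two systems of functions.

*Bins.* The Voronoi cells $I_1,\dots,I_V$ have diameter at most $2\delta$ and measure $\asymp1/V$. Put $\phi_j=1_{I_j}/\sqrt{\nu(I_j)}$. Then $\|\Phi\|\le C\sqrt V$ and $\mathbb E[\Phi\Phi^\top|X]\preceq LI$. By Bessel's inequality, the coefficient map $g$ is bounded and Lipschitz. Conditions (i)–(iii) of Theorem 1 thus hold, after enlarging $L$. Moreover, $\sum_j\theta_j(x)\phi_j$ is uniformly within $C\delta$ of $f(\cdot|x)$.

*Bumps.* Pair the points of the separated set. For each pair, take a weighted difference of two tent functions of radius $\delta/3$, with integral zero and unit $L^2$ norm. This gives $V\asymp\delta^{-d_y}$ orthonormal functions $\omega_j$ with disjoint supports. They are bounded by $C\sqrt V$ and are $C\sqrt V/\delta$-Lipschitz. Consequently, for a small constant $c$, (B.1) belongs to the density model whenever every $g_j$ is bounded by $c\delta/\sqrt V$ and is $c/\sqrt V$-Lipschitz.

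### C.3 Proof of Theorems 2 and 3

**Part (a), upper bound.** Let $\varepsilon$ be a dyadic number of the order of the claimed rate. Use $\Phi=Y$ in the Gaussian model and bins with $\delta=\varepsilon$ in the density model. Fix an $\varepsilon$-net of the set of possible values of $g$. Let $\mathcal N$ consist of the functions that are constant on cells and take at most $k$ values, all in this net. Then $\log|\mathcal N|\lesssim N+kV$, and some member of $\mathcal N$ is uniformly within $C\varepsilon$ of $\theta$.

For $\theta'\in\mathcal N$, the excess loss $Z=\|\Phi-\theta'(X)\|^2-\|\Phi-\theta(X)\|^2$ has mean $\mathbb E\|\theta'(X)-\theta(X)\|^2$. It satisfies $\mathbb E|Z|^q\le q!\,C^q\,\mathbb EZ$ for integers $q\ge2$. In the Gaussian model this follows from Gaussian moments. In the density model, $Z$ is bounded and $\mathbb EZ^2\le C\,\mathbb EZ$.

Bernstein's inequality and a union bound show that least squares over $\mathcal N$ has risk at most
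$$C\min_{\theta'\in\mathcal N}\int\|\theta'-\theta\|^2dx+\frac{C\log(2|\mathcal N|)}n.\tag{C.1}$$
This is $\lesssim\varepsilon^2$. The same argument applies to any finite family of bounded candidate densities $f'$, using the contrast $\int f'(y|X)^2d\nu(y)-2f'(Y|X)$.

**Part (a), lower bound.** We apply Assouad's lemma (Tsybakov, 2009, Theorem 2.12) to two hypercubes, with $X$ uniform.

In the first, the first coordinate of $R_0$ is a sum of $\asymp\varepsilon^{-p}$ disjoint signed bumps of width $\varepsilon$ and height $c\varepsilon$. The link is $g(z)=cz_1e_1$. In the density model we use (B.1) with one fixed function $\omega_1$.

In the second, $R_0(x)=u$. Each of the $V$ coordinates of $g$ is a sum of $\asymp\varepsilon^{-d}$ disjoint signed bumps of width $\varepsilon$ and height $c\varepsilon/\sqrt V$. In the Gaussian model $V=d_y$. In the density model we use the bumps of C.2 with $\delta=\varepsilon$.

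Changing one sign costs Kullback–Leibler divergence at most $Cn\varepsilon^{p+2}$ in the first hypercube and $Cn\varepsilon^{d+2}/V$ in the second. Whenever this quantity is bounded, Assouad's lemma gives risk at least $c\varepsilon^2$. The two choices of $\varepsilon$ give the two terms of the rate.

**Part (b).** In the Gaussian model, apply Theorem 1 with $\Phi=Y$. In the density model, use bins with $\delta=\varepsilon_n=n^{-1/(d_{\rm comp}+2)}$, and set $\hat f=\sum_j\hat\theta_j\phi_j$. Then $V\asymp\varepsilon_n^{-d_y}$ and $\varepsilon_{\rm comp}(V)\asymp\varepsilon_n$. Theorem 1 and the bias bound in C.2 give the result.

**Part (c).** In the Gaussian model, take $V=d_y$ and
$$\varepsilon=(D\log n)^{-C_2}(\sqrt V/n)^{1/(2+p/2+\kappa)}.$$
In the density model, take
$$\varepsilon=(D\log n)^{-C_2}\,n^{-1/(2+(p+d_y)/2+\kappa)},$$
and use the bumps of C.2 with $\delta=\varepsilon$.

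If $\varepsilon$ is at most the statistical rate, the claim follows from (a). Otherwise, all conditions of Proposition B.1 hold. For small $c_1$, its prior is supported in the relevant model, by B.1 and C.2. This proves the Gaussian case. In the density case, the coefficients $\hat\theta_j(x)=\int\hat f(y|x)\omega_j(y)\,d\nu(y)$ have degree at most $D$. Bessel's inequality then transfers the bound to $\hat f$.

Finally, Proposition 2 gives the statements about velocity fields, because the linear map $b\mapsto\theta_b$ does not increase degree. ∎

### C.4 Proof of Corollary 1

Apply a polynomial-time constant-factor approximation algorithm for $k$-means (Kanungo et al., 2004) to the $N$ values $\hat\theta_a$ of the estimator in Theorem 3(b). Here $k\asymp\varepsilon_n^{-d}$. Let $\hat R(x)$ be the cluster of the cell containing $x$.

The true vectors $\theta_a$ lie within $C\varepsilon_n$ of a set of $k$ points. The optimal average clustering cost is therefore at most
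$$\frac2N\sum_a\|\hat\theta_a-\theta_a\|^2+C\varepsilon_n^2.$$
It follows that the cluster centres define a function of $\hat R(X)$ that approximates $f(\cdot|X)$ with expected squared $L^2(\nu)$ error $\lesssim\varepsilon_n^2$. The conditional mean $\bar f=\mathbb E[f(\cdot|X)\mid\hat R(X)]$ does at least as well. Since $\bar f\ge1/L$,
$$I(Y;X|\hat R(X))=\mathbb E_X\,{\rm KL}\big(f(\cdot|X)\,\|\,\bar f\big)\le L\,\mathbb E_X\|f(\cdot|X)-\bar f\|_{L^2(\nu)}^2.$$
This proves the upper bound.

For the lower bound, let $X$ be uniform and $f(y|x)=1+c\sum_{j\le d}x_j\omega_j(y)$, with $d$ fixed bumps. For bounded densities, Kullback–Leibler divergence is at least a constant times the squared $L^2$ distance. So any representation $R$ loses at least $c\,\mathbb E\|u-\mathbb E[u|R(X)]\|^2$, where $u$ consists of the first $d$ coordinates of $X$. If $R$ takes $k'$ values, this is at least $c(k')^{-2/d}$, because $k'$ balls of radius $c(k')^{-1/d}$ cover at most half of $[0,1]^d$. ∎
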